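# Know When to Stop: The Large-Vocabulary Limit of Consistency for Stateless Samplers under Adaptive Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing Gumbel noise between responses makes a language model more consistent without changing the distribution of any single response (de Mijolla et al., 2025). That guarantee requires prompts to be independent of the noise, and a user who reads earlier responses can make rare tokens far more likely. We determine how much consistency is compatible with limiting this effect. Say that a sampler has *inflation* at most $A$ if, after any history, every token not yet emitted is at most $A$ times as likely as the model prescribes. We consider samplers that read next-token distributions one step at a time and keep only a seed between responses. For prompts whose next-token distributions are within total variation distance $\delta\in(0,1)$, the best worst-case probability of identical $T$-token responses tends, as the vocabulary grows, to

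$$\left[\frac{1-\delta}{1+\delta}\left(1-e^{-(A-1)(1+\delta)}\right)\right]^T .$$

The optimum is attained by Gumbel sampling with a threshold on the winning score. The same threshold bounds the inflation of recycled noise, which is otherwise at least linear in the vocabulary size.

## 1 Introduction

A dependable language model should give similar answers to similar questions. To this end, de Mijolla et al. (2025) draw Gumbel noise once and use it for every response. Their Gumbel Consistency Sampling (GCS) has one noise vector per position. Their variant with recycling (GCSwR) carries noise from each position to the next. They compute the probability that two draws agree, and prove that recycling preserves the model's distribution.

The second guarantee concerns a prompt fixed in advance. In deployment, users choose prompts after reading earlier responses, and those responses reveal information about the noise. Some of the resulting bias is intended, since a consistent model should repeat itself. But the bias also reaches tokens that the model has never produced, including tokens it was trained to avoid.

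This paper asks how far the two guarantees can be extended together to adaptive prompts. Our contributions are:

1. We show that, if a user can choose the next-token distributions and the vocabulary is large enough, GCS and GCSwR can be made to emit a token from a set of probability $\beta$ with $O(1/\sqrt\beta)$ one-token prompts. Independent sampling requires $\Omega(1/\beta)$.
2. We add a threshold to both samplers. They remain exact, and no unseen token ever becomes more than $A$ times as likely as it should be.
3. We prove that thresholded GCS is worst-case optimal, in the large-vocabulary limit, among all step-by-step samplers that keep only a seed between responses. This holds for every fixed $A\ge1$, distance $\delta\in(0,1)$ and response length $T$.

The third result is the main one. It implies that bounded inflation forces a worst-case disagreement rate of at least $e^{1-A}$ per token in this limit, however close the prompts are. No way of recycling noise avoids this.

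## 2 Related works

**Correlated sampling.** Shared randomness gives agreement $(1-\delta)/(1+\delta)$ between distributions at distance $\delta$ (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007). Gumbel noise achieves this too (Moulton and Jiang, 2018; Daliri et al., 2024). The closest result to ours is that of Bavarian et al. (2020), who prove that this value is optimal in the worst case. Their theorem is the case $T=1$, $A=\infty$ of our formula. We use their hard instance, two random subsets of a common pool. Our new work is to determine what bounded inflation implies about an arbitrary sampler on that instance.

**Adaptive inputs.** Ahmadian and Cohen (2024) and Cohen et al. (2026) attack MinHash and other cardinality sketches that reuse their randomness. Our attack on GCS is in their spirit. Cohen et al. also isolate a small set of decisive keys by double counting. These results concern estimation error and sketch size, whereas our samplers have no size restriction. In watermarking, exactness for one response (Kuditipudi et al., 2024) is distinguished from undetectability under adaptive queries (Christ et al., 2024). Undetectability rules out visible consistency, so we need an intermediate notion. Kezins (2026) uses adversarial prompts against Gumbel-based verification, with the different aim of widening a covert channel.

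**Borrowed tools.** In exponential coordinates, Gumbel recycling is the clock update of the next reaction method (Gibson and Bruck, 2000; Anderson, 2007). Stopping a sampler early and falling back on another draw is a familiar device, and our claim concerns its optimality. The proof uses the notion of regularity from random choice theory (Block and Marschak, 1960), a discrete Mecke identity (Last and Penrose, 2017), and constraints of the kind studied by Border (1991).

## 3 Problem statement

The vocabulary has $N$ tokens. We identify a prompt with its map from prefixes to next-token distributions, and allow every such map. Two prompts are *$\delta$-close* if their distributions are within total variation distance $\delta$ at every prefix.

A *partial response* is a sequence $c=(h_1,y_1,\dots,h_t,y_t)$ of distributions and emitted tokens, with $0\le t\le T$. A *sampler* consists of a secret random seed $g$ and probabilities $\sigma_g(y\mid c,h)$ of emitting $y$ when shown $h$ after $c$. Write $\ell_g(c)$ for the product of these probabilities along $c$. Responses are independent given $g$. Thus the sampler may use private coins and unlimited computation, but it has no memory of other responses. It is *exact* if $\mathbb E\,\ell_g(c)=\prod_i h_i(y_i)$ for every $c$.

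**Definition.** A sampler has *inflation at most $A$* if, for every token $y$, every distribution $h$, and all partial responses $c_1,\dots,c_k,c$ in which $y$ is not emitted (with $k\ge0$ and $c$ shorter than $T$),

$$\mathbb E\Big[\ell_g(c,h,y)\prod_i\ell_g(c_i)\Big]\le A\,h(y)\;\mathbb E\Big[\ell_g(c)\prod_i\ell_g(c_i)\Big].\tag{1}$$

In words, an unseen token $y$ has conditional probability at most $A\,h(y)$, given everything the user has observed. Independent sampling has inflation 1. For a fixed set $F$ of forbidden tokens and any adaptive user, summing over the first step at which $F$ is hit gives

$$P(\text{a token of }F\text{ is ever emitted})\le A\;\mathbb E\sum_{\text{steps}}h(F).\tag{2}$$

The *agreement* of a sampler at distance $\delta$ is the infimum, over $\delta$-close prompts, of the probability that their $T$-token responses are identical. We seek the largest agreement at a given inflation. Define

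$$\alpha(\delta,A)=(1-\delta)\int_0^{A-1}e^{-(1+\delta)s}\,ds=\frac{1-\delta}{1+\delta}\left(1-e^{-(A-1)(1+\delta)}\right).$$

## 4 Approach

If $g(i)$ is standard Gumbel, then $x(i)=e^{-g(i)}$ is a unit exponential. Gumbel sampling is therefore a race in which token $i$ finishes at time $x(i)/h(i)$. In these coordinates, the recycling rule of GCSwR subtracts $s\,h(i)$ from each loser's noise, where $s$ is the winning time.

A user can slow the race by removing each winner from the next prompt. A rare token then faces only slow opponents.

**Proposition 4.1.** *Let $k\ge1$, $N\ge3k$ and $0<\beta<1$, and fix a set $F$ of $k$ tokens. Against GCS or GCSwR, a user can obtain a token of $F$ with probability at least*

$$1-(1+k\beta/2)^{-(k+1)},$$

*using $k$ one-token prompts with $h(F)=0$ followed by $k$ with $h(F)=\beta$. In particular, both samplers have inflation at least $N/6$.*

The success probability is at least $1/2$ once $k\ge\sqrt{2/\beta}$. For $\beta=10^{-6}$ this takes 2,830 prompts. Against independent sampling, the same strategy succeeds with probability below $0.0015$.

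The remedy is to abandon a race that lasts longer than some time $L$. Equivalently, we reject a winning Gumbel score below $-\ln L$.

> **Algorithm 1: Thresholded GCS and GCSwR**
>
> The seed is a table of independent unit exponentials $x_j(i)$, for tokens $i$ and $j\ge1$. Each response starts with $x=x_1$. At position $t$, given $h$:
>
> 1. Set $s=\min\{L,\ \min_i x(i)/h(i)\}$.
> 2. If a token finishes by time $L$, emit the first to finish. Otherwise emit a private draw from $h$.
> 3. *Without recycling:* set $x=x_{t+1}$. *With recycling:* subtract $s\,h(i)$ from every $x(i)$, and give the winner of the race, if there is one, its next table entry.

Taking $L=\infty$ recovers the original samplers.

**Theorem 4.2.** *For every $L\ge0$, both versions of Algorithm 1 are exact and have inflation at most $1+L$. On a fixed prompt, each returns the same response as its unthresholded version with probability at least $1-Te^{-L}$. The version without recycling has agreement at least $\alpha(\delta,1+L)^T$ at distance $\delta$.*

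Both results are proved in Appendix A. For a fixed pair of prompts, thresholding changes the expectation of any similarity score in $[0,1]$ by at most $2Te^{-L}$. The gains of recycling are therefore kept to within $\varepsilon$ at inflation $1+\ln(2T/\varepsilon)$.

## 5 Limits of consistency

A better sampler might use a different noise distribution, hash its input, correlate its failures across positions, or give up exactness. None of these helps in the worst case.

**Theorem 5.1.** *Fix $A\ge1$, $\delta\in(0,1)$ and $T\ge1$. As $N\to\infty$, the supremum of the agreement at distance $\delta$, over all samplers with inflation at most $A$, tends to $\alpha(\delta,A)^T$. The limit is the same whether or not exactness is required.*

Since $\alpha(\delta,A)\le1-e^{1-A}$, agreement $1/2$ in this limit requires $A>1+\ln T$, for every $\delta>0$.

The proof, in Appendix B, first treats one token and has three parts.

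- Bounded inflation forces an approximate monotonicity. Adding a token that is able to win cannot help another token. Otherwise a user could identify such a token without ever seeing it emitted.
- After the frequent winners are removed, new tokens can win at a total rate of at most $A$, in suitable units. One unit is spent on tokens that rarely win, because the sampler must still answer. Only $A-1$ units remain for tokens that can produce agreement.
- An extremal inequality shows that a race makes the best use of those $A-1$ units.

Theorem 5.1 gives no rate of convergence. The next bound is less sharp but explicit.

**Theorem 5.2.** *Let a sampler have inflation at most $A$, let $1\le J<N$, and put $a=AN/(N-J)$. Suppose that, whenever $|S|>N-J$ and $z\in S$, its first tokens for the uniform distributions on $S$ and $S\setminus\{z\}$ differ with probability at most $\eta$. Then*

$$\eta\ge\frac{1-a^J/J!}{a\,e^{a}}.$$

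*This needs (1) only for histories of at most $J$ one-token responses.*

**Corollary 5.3.** *Among exact one-token samplers that disagree with probability at most $2\,\mathrm{TV}(p,q)+1/N$ on every pair $p,q$, the least inflation lies between $\ln N-\ln\ln N-O(1)$ and $\ln N+1$.*

Both are proved in Appendix C.

## 6 Conclusion

Reused Gumbel noise lets an adaptive user raise the probability of tokens that the model has never emitted. A threshold limits this increase, with or without recycling, and needs no extra model calls. For stateless step-by-step samplers over large vocabularies, thresholded GCS attains the optimal worst-case trade-off between that protection and identical responses.

## 7 Limitations

The attack and the impossibility results allow arbitrary next-token distributions. We have not tested how closely prompts to a trained model can realise them.

Inflation covers tokens that have not appeared. It does not protect against new combinations of familiar tokens. Our optimality results concern the conditional guarantee (1), and we do not know whether its consequence (2) alone permits higher agreement.

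Theorem 5.1 measures identical responses, so it is compatible with recycling being better on other similarity scores. Samplers that remember earlier responses or look ahead in the model are outside its scope.

## A Proofs relating to Gumbel sampling

### A.1 Proof for Proposition 4.1

Take $2k$ tokens outside $F$. Query the uniform distribution on them, delete the answer, and repeat until $k$ tokens remain. The smallest remaining noise value $x^*$ is the $(k+1)$-st smallest of $2k$ unit exponentials. So, for independent unit exponentials $Z_i$,

$$kx^*=\sum_{i=0}^k\frac{k}{2k-i}Z_i\ge\frac12\sum_{i=0}^kZ_i .$$

For each $y\in F$, query the distribution with mass $\beta$ on $y$ and the rest spread evenly over the remaining $k$ tokens. Token $y$ wins if $x(y)<\beta kx^*$. All these queries fail with probability at most

$$\mathbb E\,e^{-\beta k^2x^*}\le(1+k\beta/2)^{-(k+1)}.$$

Comparing with (2) as $\beta\to0$ gives $A\ge(k+1)/2$. Now take $k=\lfloor N/3\rfloor$. ∎

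### A.2 Proof for Theorem 4.2

*Exactness.* Suppose that the current $x(i)$ are independent unit exponentials given the past of the response. The winning time is a unit exponential. It is independent of the winner, which has law $h$. Hence the emitted token has law $(1-e^{-L})h+e^{-L}h=h$.

Given the winner and its time, or given a timeout, the losers' residuals $x(i)-s\,h(i)$ are independent unit exponentials by memorylessness. A winner receives a fresh entry. The hypothesis therefore holds at the next step. Without recycling it holds trivially.

Each step times out with probability $e^{-L}$. The thresholded and unthresholded runs coincide unless some step does, which gives the bound $1-Te^{-L}$.

*Inflation.* Fix a history that does not emit $y$. Condition on the noise of all other tokens and on the private draws of earlier steps. Replay the prescribed distributions with the noise of $y$ set to infinity. The actual run produces the history exactly when the replay does and $y$ wins none of the races.

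The last event only requires table entries of $y$ to exceed constants determined by the replay. With recycling, $x_1(y)$ must exceed the largest total $\sum s\,h(y)$ of any response. Without recycling, $x_t(y)$ must exceed the largest $s\,h(y)$ at position $t$.

In both cases, the current $x(y)$ is conditionally a nonnegative constant plus a unit exponential. So $y$ finishes by time $L$ with probability at most $L\,h(y)$. The private draw contributes at most $h(y)$.

*Agreement.* Let $\mathrm{TV}(p,q)\le\delta$ and $m(y)=\min\{p(y),q(y)\}$. Suppose $x(y)=s\,m(y)$ with $s\le L$. Then $y$ wins both races if $x(i)>s\max\{p(i),q(i)\}$ for all $i\ne y$. This has probability at least $e^{-(1+\delta)s}$. The two tokens therefore agree with probability at least

$$\sum_y m(y)\int_0^Le^{-(1+\delta)s}\,ds\ge\alpha(\delta,1+L).$$

Without recycling, each position has independent noise, so this bound applies after every common prefix. ∎

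## B Proof for Theorem 5.1

Theorem 4.2 with $L=A-1$ attains the claimed value. We prove that it cannot be exceeded.

### B.1 Reduction to one token

Fix $r\in(0,1)$. For a set $B$, let $B_r$ be a random subset that keeps each element independently with probability $r$. We write $B-Y$, $B-z$ and $B+z$ for deletion and insertion.

A *rule* on $[n]$ is a random family of probability vectors $\sigma(\cdot\mid S)$, one on each nonempty $S\subseteq[n]$, such that

$$\mathbb E[M\,\sigma(z\mid S)]\le\frac{A}{|S|}\,\mathbb E M\tag{3}$$

for all $z\in S$ and all products $M$ of variables $\sigma(y\mid S')$ with $y\ne z$.

Let $\Omega$ be a uniformly random subset of $[n]$, independent of the rule. Given $\sigma$ and $\Omega$, let $\pi(y)$ be the probability that the answer to $\Omega_r$ is $y$. The empty set receives no answer. Let $a_n$ be the supremum of $\mathbb E\sum_y\pi(y)^2$ over all rules.

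**Proposition B.1.** $\limsup_n a_n\le\alpha(1-r,A)$.

We will use the following fact to pass from products to general functions.

**Lemma B.2.** *Let $Z$ be a random point of a finite product of simplices, and let $U,U'\ge0$ be integrable. If $\mathbb E[\phi(Z)U]\le\mathbb E[\phi(Z)U']$ for every monomial $\phi$, then the same holds for every Borel $\phi\ge0$.*

*Proof.* A continuous $\phi\ge0$ is the uniform limit of its Bernstein polynomials, whose coefficients are nonnegative. The two sides thus define finite measures that are ordered on nonnegative continuous functions. Hence they are ordered as measures. ∎

*Proof of Theorem 5.1 from Proposition B.1.* Take $r>1-\delta$ and disjoint blocks $V_1,\dots,V_T$ of $n=\lfloor N/T\rfloor$ tokens. Choose independent uniform subsets $\Omega_t\subseteq V_t$. Form a prompt that, at step $t$, is uniform on $(\Omega_t)_r$ whatever the prefix. Form a second prompt independently from the same $\Omega_t$. By the law of large numbers, with probability $1-o(1)$ all these sets are nonempty and the prompts are $\delta$-close.

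Given $g$ and the $\Omega_i$, let $\mu_t(u)$ be the probability of emitting the prefix $u\in V_1\times\dots\times V_t$. A response stops if it meets an empty set. By (1), tokens outside the current support are almost surely not emitted. The two responses are therefore complete and identical with probability $\mathbb E\sum_u\mu_T(u)^2$.

Fix $\Omega_1,\dots,\Omega_{t-1}$ and a prefix $u$ such that $\mu=\mu_{t-1}(u)$ has $\mathbb E\mu^2>0$. For nonempty $S\subseteq V_t$, let $Q(y\mid S)$ be the probability, given $g$, of emitting $u$ and then $y$ when step $t$ is uniform on $S$. Then $\sum_{y\in S}Q(y\mid S)=\mu$.

Fix $z\in S$. Each of $\mu$, $1-\mu$ and $Q(y\mid S')$ with $y\ne z$ is a nonnegative combination of likelihoods of partial responses that do not emit $z$. (The empty response has likelihood 1.) Averaging (1) and applying Lemma B.2 to $(\mu,1-\mu)$ gives, for $y_1,\dots,y_k\ne z$ and Borel $\phi\ge0$,

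$$\mathbb E\Big[\phi(\mu)\,Q(z\mid S)\prod_{i=1}^kQ(y_i\mid S_i)\Big]\le\frac A{|S|}\,\mathbb E\Big[\phi(\mu)\,\mu\prod_{i=1}^kQ(y_i\mid S_i)\Big].$$

Take $\phi(\mu)=\mu^{1-k}$ for $\mu>0$, and $\phi(0)=0$. This shows that $Q/\mu$ is a rule when the law of the seed is reweighted by $\mu^2/\mathbb E\mu^2$. Consequently

$$\mathbb E\sum_y\mu_t(u,y)^2\le a_n\,\mathbb E\,\mu_{t-1}(u)^2 .$$

This also holds when $\mathbb E\mu^2=0$. Summing over $u$, averaging and iterating bounds the agreement by $a_n^T+o(1)$, uniformly over samplers. Let $N\to\infty$ and then $r\downarrow1-\delta$. ∎

### B.2 Notation and basic estimates

We now prove Proposition B.1. Take a sequence of rules, with $n\to\infty$, whose values tend to $\limsup a_n$. Averaging over $B_r$ only, define

$$v_X(y\mid B)=\mathbb E_{B_r}\,\sigma(y\mid B_r\cup X\cup\{y\}),\qquad v=v_\emptyset .$$

This is the chance that $y$ wins when $y$ and $X$ are forced to be present. It does not depend on whether $B$ contains $y$ or elements of $X$. For $X\subseteq B$,

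$$\sum_{y\in B}v_X(y\mid B)\le\frac1r,\qquad\sum_{y\in B}v(y\mid B)=\frac{1-(1-r)^{|B|}}r.\tag{4}$$

Let $z\notin B$. Let $H\ge0$ be a Borel function of the vectors $\sigma(\cdot\mid S)$ with $z\notin S$. Let $M$ be a polynomial with nonnegative coefficients in variables $\sigma(y\mid S)$ with $y\ne z$. From (3), Lemma B.2 and the binomial bound $\mathbb E\frac1{|B_r|+1}\le\frac1{r(|B|+1)}$, we get

$$\mathbb E[HM\,v(z\mid B)]\le\frac{A}{r(|B|+1)}\,\mathbb E[HM].\tag{5}$$

**Lemma B.3.** *For $X\subseteq B$, put $d_X(z,B)=\max_{y\in B}|v_X(y\mid B)-v_X(y\mid B-z)|$. Then*

$$\sum_{z\in B}d_X(z,B)^2\le\frac1{1-r}.$$

*Proof.* Fix $\sigma$ and $y$, and let $f=\sigma(y\mid B_r\cup X\cup\{y\})\in[0,1]$. The variables $\chi_z=(\mathbf 1_{z\in B_r}-r)/\sqrt{r(1-r)}$ are orthonormal, and

$$v_X(y\mid B)-v_X(y\mid B-z)=\sqrt{r/(1-r)}\;\mathbb E[f\chi_z].$$

By Bessel's inequality and $f^2\le f$, the squares of these differences sum to at most $\frac r{1-r}v_X(y\mid B)$. Sum over $y$ using (4). ∎

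Next we collect the tokens that win often, possibly after other such tokens are deleted. Let $\tau$ be uniform on $[1/2,1]$ and independent of everything else. Put $R_0(B)=\emptyset$ and

$$R_{k+1}(B)=\{y\in B:\ v(y\mid B-Y)\ge\tau2^{-k}\text{ for some }Y\subseteq R_k(B)\}.$$

These sets increase with $k$. By (4), $|R_{k+1}|\le|R_k|+2^{|R_k|+k+1}/r$. So $|R_k|\le C_k$ for a constant depending only on $k$ and $r$. Induction on $k$, adding $z$ to each witness $Y$, gives

$$z\in R_j(B)\ \Longrightarrow\ R_k(B-z)+z\subseteq R_{k+j}(B).\tag{6}$$

For $y\in R_k(B)$ and $t\in[0,1]$, define

$$w_k(y;B)=\max_{Y\subseteq R_k(B)}v(y\mid B-Y),\qquad G_k(t;B)=\prod_{y\in R_k(B)}\big(1-t\,w_k(y;B)\big).$$

These quantities depend only on $\tau$ and on the rule restricted to subsets of $B$. We omit the argument $B$ when it is $\Omega$, and put $W_k=\sum_{y\in R_k}w_k(y)$. Since $w_k$ increases with $k$,

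$$\sum_{y\in R_K-R_j}w_K(y)\le W_K-W_j\qquad(K\ge j).\tag{7}$$

### B.3 A token that can win does not help others

**Lemma B.4.** *Let $\Delta_k$ be the maximum of zero and all differences*

$$v_X(y\mid\Omega-Y)-v_X(y\mid\Omega-Y-z),\qquad z\in R_k,\quad X,Y\subseteq R_k,\quad y\in\Omega .$$

*For every fixed $k$, $\Delta_k\to0$ in probability, and hence in mean.*

*Proof.* Condition on $\Omega$. We may assume $|\Omega|\ge n/3$. In this proof, $C$ denotes constants depending only on $k,r,A$.

A *record* $\rho$ consists of:

- distinct tokens $y_1,\dots,y_l\in\Omega$, with $0\le l\le C_k$;
- sets $Y_i\subseteq\{y_1,\dots,y_{i-1}\}$ and bits $\theta_i$, for $i\le l$;
- subsets $X,Y,Y'$ of $\{y_1,\dots,y_l\}$, with $X\cap Y=\emptyset$.

Put $P(\rho)=\prod_iv(y_i\mid\Omega-Y_i)^2$. For $z\in\Omega$ not listed in $\rho$, let $P_z(\rho)$ be the same product with $z$ also deleted in each factor that has $\theta_i=1$. Sums over $(z,\rho)$ range over such pairs. By (4), $\sum_\rho P(\rho)\le C$, and $\sum_\rho P_z(\rho)\le C$ for each $z$.

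We also have

$$\sum_{z,\rho}|P_z(\rho)-P(\rho)|\le C\sqrt n.\tag{8}$$

To see this, telescope the difference, using factors of $P$ before index $i$ and factors of $P_z$ after it. The later entries sum to at most $C$. The difference at index $i$, summed over $y_i$, is at most $(2/r)\,d_\emptyset(z,\Omega-Y_i)$. By Lemma B.3 and Cauchy–Schwarz, this sums over $z$ to at most $C\sqrt n$. The earlier entries, whose factors do not depend on $z$, sum to at most $C$.

Fix $\varepsilon\in(0,1)$ and an integer $\nu\ge1$. With $B=\Omega-Y$, put

$$\Lambda_z(\rho)=\sum_{y\in B-z}v_X(y\mid B)\left(\frac{v_X(y\mid B)}{v_X(y\mid B-z)+\varepsilon/2}\right)^{\nu}.$$

Always $\Lambda_z\le(2/\varepsilon)^\nu/r$. Moreover $\Lambda_z\le1/r$ unless $d_X(z,B)>\varepsilon/2$, which for each record happens for at most $C/\varepsilon^2$ tokens $z$. Together with (8), this gives the deterministic bound

$$\sum_{z,\rho}P_z\Lambda_z\le Cn+O(\sqrt n),$$

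where only the second term depends on $\varepsilon$ and $\nu$.

The denominators in $\Lambda_z$ involve only sets without $z$. Its numerators and $P_z$ are polynomials with nonnegative coefficients in probabilities of answers other than $z$. So (5) applies term by term and yields

$$\mathbb E\sum_{z,\rho}P_z(\rho)\,\Lambda_z(\rho)\,v(z\mid\Omega-Y'-z)\le C+o(1).\tag{9}$$

Suppose $\Delta_k>\varepsilon$, with witnesses $z,X,Y,y$. Then $z\notin X\cup Y\cup\{y\}$, and we may remove $X\cup\{y\}$ from $Y$. List $R_k-z$ in order of first entry into the sets $R_i$. Use $(Y_i,\theta_i)$ to encode the set that witnesses the entry of $y_i$, and let $Y'$ witness the first entry of $z$. This record satisfies

$$P_z\ge4^{-kC_k},\qquad v(z\mid\Omega-Y'-z)\ge2^{-k},\qquad\Lambda_z\ge\varepsilon(1+\varepsilon/2)^\nu .$$

By (9), $\limsup_nP(\Delta_k>\varepsilon)\le C\varepsilon^{-1}(1+\varepsilon/2)^{-\nu}$. Let $\nu\to\infty$. ∎

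### B.4 A Poisson bound on the tokens that can win

For each $k$, $\mathbb E\,G_k(t)$ is a polynomial whose degree and coefficients are bounded independently of $n$. Pass to a subsequence along which it converges coefficientwise to some $\gamma_k(t)$, for every $k$. The functions $\gamma_k$ decrease to a limit $\gamma$. The numbers $m_k=\lim\mathbb E\,W_k=-\gamma_k'(0)$ increase to a limit $m_\infty$.

**Lemma B.5.** *For $0\le t\le1$, $\gamma(t)\ge e^{-(A-1)t/r}$.*

*Proof.* Write $B^K=B-R_{K+1}(B)$.

*Step 1: the total rate is at most $A/r$.* Let $H(B)\in[0,1]$ depend only on $B$, $\tau$ and the rule on subsets of $B$. All values of $\Omega$ are equally likely, so

$$\mathbb E\sum_{z\in\Omega}v\big(z\mid(\Omega-z)^K\big)H(\Omega-z)=\mathbb E\sum_{z\notin\Omega}v(z\mid\Omega^K)H(\Omega)\le\frac Ar\,\mathbb E H(\Omega)+o(1).\tag{10}$$

For the inequality, fix $\Omega,\tau,z$ and apply (5) separately for each possible value of $\Omega^K$. The resulting factor $(n-|\Omega|)/(|\Omega^K|+1)$ tends to 1 in mean, because it is at most $n$ and $|\Omega|/n$ is exponentially concentrated at $1/2$.

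*Step 2: the weights $w_K$ count towards this rate.* Let $z\in R_K$ and suppose $\Delta_{2K+1}\le2^{-K-1}$. We claim that $R_i-z\subseteq R_{i+1}(\Omega-z)$ for $i\le K$.

This is trivial for $i=0$. If $i<K$ and $Y\subseteq R_i$ witnesses $y\in R_{i+1}-z$, then

$$v(y\mid\Omega-Y-z)\ge\tau2^{-i}-2^{-K-1}\ge\tau2^{-i-1}.$$

By induction $Y-z\subseteq R_{i+1}(\Omega-z)$, so $y\in R_{i+2}(\Omega-z)$. This proves the claim.

Choose $Y\subseteq R_K-z$ attaining $w_K(z)$. By the claim and (6),

$$Y\subseteq R_{K+1}(\Omega-z)\subseteq R_{2K+1}.$$

Deleting the other elements of the middle set one at a time gives

$$w_K(z)\le v\big(z\mid(\Omega-z)^K\big)+C_{K+1}\Delta_{2K+1}.\tag{11}$$

Lemma B.4, (11) and (10) with $H=1$ now give $m_K\le A/r$. In particular, $m_\infty$ is finite.

*Step 3: the remaining tokens use a rate of $1/r$.* We show that, for $j\le K$,

$$\liminf_n\mathbb E\sum_{z\in\Omega^K}v\big(z\mid(\Omega-z)^K\big)G_j(t;\Omega-z)\ge\frac{\gamma_j(t)}r-(m_\infty-m_j).\tag{12}$$

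Let $0<\varepsilon\le2^{-K-2}$. Here $C$ denotes constants depending only on $K$ and $r$.

Let $\mathcal E$ be the event that no value $v(y\mid\Omega-Y)$, with $y\in\Omega$ and $Y\subseteq R_K$, is within $\varepsilon$ of a threshold $\tau2^{-i}$ with $i\le K$. Only values of at least $2^{-K-2}$ matter, and $R_K$ is contained in its version for $\tau=1/2$. So, given $\sigma$ and $\Omega$, the relevant values lie in a list of at most $C$ numbers that does not depend on $\tau$. Hence $P(\mathcal E)\ge1-C\varepsilon$.

Call $z\in\Omega^K$ *quiet* if $d_\emptyset(z,\Omega-Y)\le\varepsilon$ for every $Y\subseteq R_{K+1}$. Deleting a quiet token changes each such $v(y\mid\Omega-Y)$ by at most $\varepsilon$; for $y\in Y$, use $Y-y$. On $\mathcal E$, induction then gives $R_i(\Omega-z)=R_i$ for $i\le K+1$. Therefore a quiet $z$ satisfies

$$v\big(z\mid(\Omega-z)^K\big)=v(z\mid\Omega^K),\qquad G_j(t;\Omega-z)\ge G_j(t)-C\varepsilon .$$

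By Lemma B.3, at most $C/\varepsilon^2$ tokens of $\Omega^K$ are not quiet. Take $K'\ge K+2$ and split these tokens according to membership in $R_{K'}$. By (7) and the definition of $R_{K'}$,

$$\sum_{z\in\Omega^K\text{ not quiet}}v(z\mid\Omega^K)\le W_{K'}-W_j+C\varepsilon^{-2}2^{1-K'}.$$

By (4), the sum of $v(z\mid\Omega^K)$ over all $z\in\Omega^K$ is at most $1/r$ and tends to $1/r$ in mean. Letting $n\to\infty$, then $K'\to\infty$, then $\varepsilon\to0$ proves (12).

*Step 4: a differential inequality.* Take $K=2j$ and $z\in R_j$. By (6), every $y\in R_j(\Omega-z)$ lies in $R_K-z$ and has $w_j(y;\Omega-z)\le w_K(y)$. Hence

$$\prod_{y\in R_K-z}\big(1-t\,w_K(y)\big)\le G_j(t;\Omega-z).$$

Differentiating $G_K$, and using (7) for the tokens outside $R_j$, gives

$$-G_K'(t)\le\sum_{z\in R_j}w_K(z)\,G_j(t;\Omega-z)+W_K-W_j .$$

Apply (11) to the sum. The sets $R_j$ and $\Omega^K$ are disjoint, so we may subtract (12) from (10) with $H=G_j(t;\cdot)$. We obtain

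$$-\gamma_{2j}'(t)\le\frac{A-1}r\,\gamma_j(t)+2(m_\infty-m_j).$$

Integrate and let $j\to\infty$. For $s\le t$ this gives $0\le\gamma(s)-\gamma(t)\le\frac{A-1}r\int_s^t\gamma$. Thus $\gamma$ is Lipschitz, and $\gamma'\ge-\frac{A-1}r\gamma$ almost everywhere. Since $\gamma(0)=1$, the lemma follows. ∎

### B.5 The extremal inequality

**Lemma B.6.** *If $0\le s_i\le w_i\le1$ and $\sum_is_i\le1$, then $\sum_is_i\sqrt{w_i}\le1-\prod_i(1-w_i)$.*

*Proof.* Assume $w_1\ge w_2\ge\cdots$, padding with zeros if needed. Put $x=\sqrt{w_1}$.

Suppose $x\ge2/3$. The left side is at most $w_1x+(1-w_1)\sqrt{w_2}$. We have $\sqrt{w_2}\le w_2+1/4$. We also have $w_1x+(1-w_1)/4\le w_1$, because $1+x\le4x^2$. So the left side is at most $w_1+(1-w_1)w_2$, which is at most the right side.

Suppose $x<2/3$, and put $u=\min\{1-w_1,\sum_{i\ge2}w_i\}$. The right side minus the left is at least

$$1-(1-w_1)e^{-u}-x(w_1+u),$$

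which is concave in $u$. At $u=0$ it equals $w_1(1-x)\ge0$. At $u=1-w_1$ it equals $(1-x)\big(1-(1+x)e^{x^2-1}\big)$. This is positive, since $\frac53e^{-5/9}<1$. ∎

**Lemma B.7.** *Let $R$ be a finite set with weights $w_y\in(0,1]$. For $y\in X\subseteq R$, let $0\le s(y\mid X)\le w_y$, with $\sum_{y\in X}s(y\mid X)\le1$. Let $X$ keep each element of $R$ independently with probability $r$. Put $\pi_y=\mathbb E[\mathbf 1_{y\in X}\,s(y\mid X)]$ and $b=r(2-r)$. Then*

$$\sum_y\pi_y^2\le\frac r{2-r}\Big(1-\prod_y(1-bw_y)\Big).$$

*Proof.* Number the tokens so that $\pi_i/\sqrt{w_i}$ is nonincreasing, and put $D_i=\prod_{j<i}(1-rw_j)$. Apply Lemma B.6 to $X\cap\{1,\dots,m\}$ and average over $X$. For every $m$,

$$\sum_{i\le m}\pi_i\sqrt{w_i}\le1-\prod_{i\le m}(1-rw_i)=\sum_{i\le m}rw_iD_i .$$

Summation by parts against $\pi_i/\sqrt{w_i}$ gives $\sum_i\pi_i^2\le\sum_i\pi_i\,r\sqrt{w_i}\,D_i$. By Cauchy–Schwarz and $(1-rw)^2\le1-bw$,

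$$\sum_i\pi_i^2\le r^2\sum_iw_iD_i^2\le r^2\sum_iw_i\prod_{j<i}(1-bw_j)=\frac{r^2}b\Big(1-\prod_i(1-bw_i)\Big).\qquad∎$$

### B.6 Proof for Proposition B.1

Fix $k\ge1$. For $y\in\Omega$ we have $\pi(y)=r\,v(y\mid\Omega)$. So tokens outside $R_k$ contribute at most $2^{1-k}$ to $\sum_y\pi(y)^2$.

For $y\in X\subseteq R_k$, put $s(y\mid X)=v_X(y\mid\Omega-R_k)$. This is the probability of answer $y$ given that the query meets $R_k$ in exactly $X$. For $z\in X-y$,

$$r\big(s(y\mid X)-s(y\mid X-z)\big)=v_{X-z}(y\mid\Omega-R_k+z)-v_{X-z}(y\mid\Omega-R_k)\le\Delta_k .$$

Removing these tokens one at a time gives $s(y\mid X)\le w_k(y)+C_k\Delta_k/r$.

Apply Lemma B.7 with the weights $\min\{1,\,w_k(y)+C_k\Delta_k/r\}$, take expectations, and use Lemma B.4. We obtain

$$\limsup_n a_n\le\frac r{2-r}\big(1-\gamma_k(b)\big)+2^{1-k}.$$

By Lemma B.5, $\gamma_k(b)\ge\gamma(b)\ge e^{-(A-1)(2-r)}$. Letting $k\to\infty$ gives $\limsup_n a_n\le\alpha(1-r,A)$. ∎

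## C Proofs for Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* Let $V$ be the vocabulary. Given the seed, draw one answer $f(S)$ to the uniform distribution on each nonempty $S\subseteq V$, independently. By (1), $f(S)\in S$ almost surely.

Define the successive winners $y_{j+1}=f(V-\{y_1,\dots,y_j\})$. Let $\mathcal E_j$ be the event that

$$f(V-\{y_1,\dots,y_j\}+y_i)=y_i\quad\text{for every }i\le j .$$

The event $\mathcal E_1$ is certain. A union bound over the set of the first $J$ winners, followed by $J$ applications of (1), gives

$$P(\mathcal E_J)\le\binom NJ\Big(\frac A{N-J}\Big)^J\le\frac{a^J}{J!}.$$

Suppose $j<J$, and $\mathcal E_j$ holds while $\mathcal E_{j+1}$ fails. The condition for $z=y_{j+1}$ holds by definition, so the failure occurs at some $y\in\{y_1,\dots,y_j\}$. Let $Y$ consist of the other $j-1$ of these tokens. Then:

1. $f(V-Y-y)=z$;
2. $f(V-Y-y+x)=x$ for each $x\in Y$;
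3. $f(V-Y)=y\ne f(V-Y-z)$.

Fix $Y,z,y$. All the queried sets are distinct. The $j$ answers in items 1 and 2 are distinct, and none of them can be an answer in item 3. Applying (1) to each of them bounds the probability of all three items by $(A/(N-J))^j$ times the probability of item 3.

Summed over $y$, item 3 has probability at most $\eta$. There are at most $N^j/(j-1)!$ choices of $(Y,z)$. Therefore

$$1\le P(\mathcal E_J)+\sum_{j=1}^{J-1}P(\mathcal E_j\setminus\mathcal E_{j+1})\le\frac{a^J}{J!}+\eta\sum_{j\ge1}\frac{a^j}{(j-1)!}=\frac{a^J}{J!}+\eta\,ae^a .$$

Every use of (1) involved at most $J$ earlier answers. ∎

*Proof of Corollary 5.3.* Algorithm 1 with $L=\ln N$ has inflation at most $\ln N+1$. At distance $\delta$ it disagrees with probability at most $2\delta+1/N$.

Conversely, suppose $A\le\ln N$ and take $J=\lceil\sqrt N\rceil$. Then $a=A+o(1)$ and $a^J/J!\to0$, and for large $N$ we may take $\eta=4/N$. Theorem 5.2 gives $ae^a\ge(1-o(1))N/4$. Hence $A\ge\ln N-\ln\ln N-O(1)$. ∎
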